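# A divergence criterion for conditional independence inference, complete for four strictly positive variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the linear-algebraic criterion of Tanaka, Studený, Takemura and Sei for implications among conditional independence statements under strictly positive distributions on finite sample spaces. First, we give a criterion for any number of variables which, for such distributions, strictly extends both theirs and the method of imsets. Then we prove that for four variables its repeated application derives every valid implication, and we list a complete system of rules. Finally, we show that exactly 5145 conditional independence structures on four variables come from such distributions. This number was previously known to lie between 4901 and 5547.

**Mathematics Subject Classifications:** 60A99, 62H22, 68V15

**Key Words and Phrases:** Conditional independence inference, Imsets, Strictly positive distributions

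## 1. Introduction

This paper concerns the implication problem for *conditional independence* (CI) under strictly positive discrete distributions. The sample spaces are finite, but their sizes are not prescribed.

The method of imsets (Studený [13], Bouckaert et al. [2]) derives CI implications from linear relations among integer vectors, and makes no use of positivity. Tanaka et al. [15, Theorem 1] gave a linear criterion which does use it. Applied repeatedly, their criterion yields the intersection rule and the rules of Spohn [12]. Both methods give only sufficient conditions.

For four variables without a positivity assumption, the problem was solved in a series of papers ending with Matúš [5]; see also Studený [14]. The strictly positive case has remained open. Šimeček [10] combined that solution with intersection and Spohn's rules, and found that at most 5547 CI structures can occur. His recent paper [11] settles the case of binary variables, and gives the lower bound 4901 for arbitrary finite sample spaces.

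We enlarge the linear space used in [15] by vectors obtained from vanishing sums of Kullback–Leibler divergences (Theorem 1). For four variables, repeated application of the resulting criterion is complete (Theorem 2), and the number of structures is 5145 (Corollary 2). The proofs need no computer.

The criterion combines the factorization argument of [15] with two other known ideas. One is to compare auxiliary densities assembled from marginals, as in proofs of conditional information inequalities (Zhang and Yeung [16], Matúš [5], Kaced and Romashchenko [3], Studený [14]). The other is that a log-linear model has at most one member with prescribed sufficient marginals (Birch [1]).

Section 2 introduces a formal calculus of marginalization. Section 3 proves the criterion, derives a list of rules from it and compares it with the earlier methods. Section 4 proves completeness, and Section 5 counts the structures.

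## 2. Preliminaries

Let $N$ be a finite set of variables. Juxtaposition of sets or elements denotes union.

### 2.1. Distributions and conditional independence

Let $P$ be a distribution on a finite product $\mathcal X=\prod_{i\in N}\mathcal X_i$, with marginal densities $p(S;x)$, $S\subseteq N$. We call $P$ *positive* if $p(N;x)>0$ for all $x$. For disjoint $A,B,C$, the statement $A\perp\!\!\!\perp B\,|\,C$ means
$$p(ABC;x)\,p(C;x)=p(AC;x)\,p(BC;x)\qquad\text{for all }x.$$
By [15, Lemma 1], it holds if and only if $p(ABC;x)$ is the product of a function of $x_{N\setminus B}$ and a function of $x_{N\setminus A}$.

An implication
$$\{A_n\perp\!\!\!\perp B_n\,|\,C_n\}_{n=1}^I\ \Rightarrow\ A\perp\!\!\!\perp B\,|\,C \tag{1}$$
is *valid* if it holds for all positive $P$ on all finite $\mathcal X$.

We abbreviate the *elementary* statement $i\perp\!\!\!\perp j\,|\,K$ to $(ij|K)$, or to $(ij)$ if $K=\emptyset$. Its *order* is $|K|$. The *structure* of $P$ is the set of elementary statements that $P$ satisfies.

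### 2.2. Imsets

Write $[S]$ for the standard basis vector of $\mathbb R^{\mathcal P(N)}$ indexed by $S\subseteq N$. The imset of $A\perp\!\!\!\perp B\,|\,C$ is
$$\mathsf u_{\langle A,B|C\rangle}=[ABC]-[AC]-[BC]+[C].$$
For elementary statements we write $\mathsf u_{ij|K}$ and $\mathsf u_{ij}$. Let $L_R$ be the span of the vectors $[S]$ with $S\subseteq R$.

Given (1), put $L=L_{N\setminus A}+L_{N\setminus B}$. Let $U$ be the span of the imsets of the premises and of the vectors $[S]$ with $|S|\le1$. We write $v\equiv w$ if $v-w\in U$.

### 2.3. Formal marginalization

For a positive $P$, let $\mu$ be the product of its one-dimensional marginals, and put
$$\rho^v(x)=\prod_{S\subseteq N}\left(\frac{p(S;x)}{\prod_{i\in S}p(i;x)}\right)^{v(S)},\qquad v\in\mathbb R^{\mathcal P(N)}.$$
If $P$ satisfies the premises of (1), then $\rho^u=1$ for all $u\in U$. The following relations depend only on the premises, and not on $P$.

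**Definition 1.** *Let $\sim_T$, $T\subseteq N$, be the smallest family of equivalence relations on $\mathbb R^{\mathcal P(N)}$ such that:*

- (M1) *if $v\equiv w$, then $v\sim_Tw$;*
- (M2) *$[S]\sim_T[S\cap T]$;*
- (M3) *if $v\sim_Tw$ and $t\in L_T$, then $v+t\sim_Tw+t$;*
- (M4) *if $v\sim_Tw$, $v,w\in L_R$ and $T'\cap R\subseteq T$, then $v\sim_{T'}w$.*

*A vector $v$ is* normalized *if $v\sim_\emptyset0$.*

**Lemma 1.** *Let $P$ be positive and satisfy the premises of (1). If $v\sim_Tw$, then $E_\mu(\rho^v\,|\,x_T)=E_\mu(\rho^w\,|\,x_T)$. In particular, $\rho^v\mu$ is a probability distribution whenever $v$ is normalized.*

*Proof.* It suffices to check that equality of these conditional expectations obeys (M1)–(M4). In (M1) we have $\rho^v=\rho^w$. Property (M2) is marginalization of $p(S;\cdot)$. In (M3), the factor $\rho^t$ depends only on $x_T$. For (M4), let $f$ depend only on $x_R$. Since $\mu$ is a product measure,
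$$E_\mu(f\,|\,x_{T'})=E_\mu(f\,|\,x_{T'\cap R})=E_\mu\big(E_\mu(f\,|\,x_T)\,\big|\,x_{T'\cap R}\big).\qquad\square$$

By (M4), the relation $\sim_T$ implies $\sim_{T'}$ for $T'\subseteq T$. For $t\in L_{N\setminus i}$ we write
$$t+[S]\ \to_i\ t+[S\setminus i],$$
and say that $i$ is *eliminated*. Terms $[S]$ with $|S|\le1$ will be omitted. By (M1)–(M4), a chain of congruences and eliminations proves $\sim_T$ for every $T$ that avoids the eliminated variables. For example, $[ab]+[bc]\to_a[bc]\to_b0$ shows that $[ab]+[bc]$ is normalized.

## 3. The criterion for strictly positive distributions

**Definition 2.** *A vector $r$ is* silent at $T$ *if $r\equiv r'$ for some $r'$ that vanishes on all supersets of $T$.*

*A finite family $(\gamma_m,v_m,w_m)$, with $\gamma_m>0$ and $v_m,w_m$ normalized, is* balanced *if for every $T\subseteq N$ its index set can be partitioned into blocks $J$ such that:*

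- *the vectors $v_m$, $m\in J$, are $\sim_T$-equivalent;*
- *the vector $\sum_{m\in J}\gamma_m(v_m-w_m)$ is silent at $T$.*

Once the vectors and partitions are fixed, the conditions on the weights $\gamma_m$ are linear.

**Theorem 1.** *Suppose that there are a balanced family and real numbers $\lambda_n,\kappa_m$ such that*
$$[ABC]+\sum_{n=1}^I\lambda_n\,\mathsf u_{\langle A_n,B_n|C_n\rangle}+\sum_m\kappa_m(v_m-w_m)\in L. \tag{2}$$
*Then (1) holds for every positive distribution.*

The empty family gives exactly Theorem 1 of [15].

*Proof.* Let $P$ be positive and satisfy the premises. Fix $x^0\in\mathcal X$. As in the usual proof of the Hammersley–Clifford theorem (Lauritzen [4]), put
$$\Delta_Tf(x)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(x_S,x^0_{N\setminus S}).$$
Then $f=\sum_T\Delta_Tf$ by Möbius inversion. The function $\Delta_Tf$ depends only on $x_T$, and it is zero if $f$ does not depend on some variable in $T$. Hence $\Delta_T\log\rho^r=0$ whenever $r$ is silent at $T$.

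By Lemma 1, the measures $\rho^{v_m}\mu$ and $\rho^{w_m}\mu$ are probability distributions. Their divergences satisfy
$$\sum_m\gamma_m\,D(\rho^{v_m}\mu\,\|\,\rho^{w_m}\mu)=\sum_{T\subseteq N}\sum_m\gamma_m\,E_\mu\big(\rho^{v_m}\,\Delta_T\log\rho^{v_m-w_m}\big).$$
Fix $T$ and a block $J$ of its partition. By Lemma 1, the function $g=E_\mu(\rho^{v_m}\,|\,x_T)$ is the same for all $m\in J$. So the block contributes $E_\mu(g\,\Delta_T\log\rho^r)$, where $r=\sum_{m\in J}\gamma_m(v_m-w_m)$. This is zero because $r$ is silent at $T$.

The whole sum therefore vanishes. Divergences are non-negative and vanish only for equal distributions, so $\rho^{v_m-w_m}=1$ for all $m$. Now (2) gives $\rho^{[ABC]}=\rho^s\rho^t$ with $s\in L_{N\setminus B}$ and $t\in L_{N\setminus A}$. Multiplication by $\prod_{i\in ABC}p(i;x)$ yields the factorization of Section 2.1. $\square$

### 3.1. Special forms of the condition

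Condition (2) says that $\mathsf u_{\langle A,B|C\rangle}$ lies in the span of $U$, $L$ and the vectors $v_m-w_m$.

**Corollary 1.** *Put $\mathsf u=\mathsf u_{\langle A,B|C\rangle}$. The hypothesis of Theorem 1 holds in each of the following cases.*

(a) *$\mathsf u\in U+L$.*

(b) *$\mathsf u+\sum_m\gamma_m\mathsf u_{\langle E_m,F_m|G_m\rangle}\equiv0$ for some disjoint triplets and some $\gamma_m>0$.*

(c) *There are $v,w,r$ such that $\mathsf u-r\in U+L$, the vectors $v$, $w$, $v-r$, $w+r$ are normalized, and for every $T$ either $v\sim_Tw$ or $r$ is silent at $T$.*

(d) *The conclusion is $(ij)$, and either $[ij]\sim_{ij}0$, or $2[ij]$ is normalized, or $-[ij]$ is normalized.*

*Proof.* For (a), take the empty family.

For (b), eliminate first $N\setminus EFG$ and then $E$ to obtain
$$[N]-\mathsf u_{\langle E,F|G\rangle}\sim_\emptyset[EG]+[FG]-[G]\sim_\emptyset[FG]\sim_\emptyset0. \tag{3}$$
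For each term $\gamma\mathsf u'$ of the sum in (b), including $\mathsf u$, take the member $(\gamma,[N],[N]-\mathsf u')$. Use a single block for every $T$.

For (c), take $(1,v,v-r)$ and $(1,w,w+r)$. Use one block if $v\sim_Tw$, and two blocks otherwise.

For (d), apply (c) with $r=[ij]$ and with $(v,w)$ equal to $([ij],0)$, $([ij],[ij])$ and $(0,0)$, respectively. $\square$

### 3.2. Some rules

The identity $\mathsf u_{ij|kK}+\mathsf u_{ik|K}=\mathsf u_{ik|jK}+\mathsf u_{ij|K}$, together with (a) and (b), gives the graphoid rules of Pearl and Paz [9] in the following elementary form.

**(G)** *If $(ij|kK)$ holds, then $(ik|K)$ and $(ik|jK)$ are equivalent, and they imply $(ij|K)$.*

Now let $N=\{a,b,c,d\}$. In the following table, each rule consists of the common premises of its group and the further premises on its line.

$$\begin{array}{l|l|l|l}
&\text{common premises}&\text{further premises}&\text{conclusion}\\\hline
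\text{R1}&(ab|c),(ac|d)&(ad|b)&(ac|b)\\
\text{R2}&&(bd|a),(cd|b)&(ac|b)\\
\text{R3}&&(bd),(bd|c)&(ab)\\
\text{R4}&&(bd),(bd|a)&(ab)\\
\text{R5}&&(bd|a),(bd|c)&(ab)\\\hline
\text{R6}&(ab|c),(ab|d)&(cd),(cd|a)&(ab)\\\hline
\text{R7}&(cd|ab),(ab|c),(ab|d)&(cd)&(ab|cd)\\
\text{R8}&&(ab)&(ab|cd)\\
\text{R9}^*&&(cd|a)&(ab)\\\hline
\text{R10}&(cd|ab),(ab|c),(ac|d)&(bd)&(ac|bd)\\
\text{R11}&&(ab)&(ac|bd)\\
\text{R12}&&(ab|d)&(ac|bd)\\
\text{R13}&&(bd|c)&(ac|bd)\\
\text{R14}&&(bc|d)&(ac|bd)\\
\text{R15}^*&&(cd|b)&(ac)\\\hline
\text{R16}^*&(cd|ab),(ab|c)&(ad|c),(bd|c)&(cd)\\
\text{R17}^*&&(cd|a),(cd|b)&(cd)\\
\text{R18}^*&&(ad|c),(ab)&(ad)\\
\text{R19}^*&&(ad|c),(ab),(bd)&(cd)\\\hline
\text{R20}&(ab|cd),(cd|ab)&(ab|c),(ab|d)&(ab)\\
\text{R21}&&(ab|c),(ab)&(ab|d)\\
\text{R22}&&(ac),(bd)&(ac|bd)\\
\text{R23}^*&&(ac),(ad)&(ac|bd)\\
\text{R24}^*&&(ac),(ab)&(ac|b)\\
\text{R25}^*&&(ac),(ab|d)&(ac|b)\\
\text{R26}^*&&(ab),(cd|a)&(ab|c)
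\end{array}$$

Rules R20 and R21 are due to Spohn [12]. The other unstarred rules follow from (G) and known rules for all discrete distributions [5, 7, 14]. The ten starred rules appear to be new for arbitrary finite sample spaces. For binary variables, R23 and R24 follow from (G) and [11, Table 2, row 6]. We derive the known rules as well, because the completeness of the criterion depends on this.

**Lemma 2.** *Each of R1–R26 satisfies the hypothesis of Theorem 1.*

*Proof.* The letters (a)–(d) refer to Corollary 1. Put $z=[ac]+[ad]+[bc]+[bd]$.

*R1, R2, R7, R8, R20–R22.* Expansion gives
$$\begin{aligned}
\mathsf u_{ab|c}+\mathsf u_{ac|d}+\mathsf u_{ad|b}&=\mathsf u_{ac|b}+\mathsf u_{ad|c}+\mathsf u_{ab|d},\\
\mathsf u_{ab|c}+\mathsf u_{ac|d}+\mathsf u_{bd|a}+\mathsf u_{cd|b}&=\mathsf u_{ac|b}+\mathsf u_{cd|a}+\mathsf u_{bd|c}+\mathsf u_{ab|d},\\
\mathsf u_{ab|cd}+\mathsf u_{cd|ab}+\mathsf u_{ac}+\mathsf u_{bd}&=\mathsf u_{ac|bd}+\mathsf u_{bd|ac}+\mathsf u_{ab}+\mathsf u_{cd},\\
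\mathsf u_{cd|ab}+\mathsf u_{ab|c}+\mathsf u_{ab|d}+\mathsf u_{cd}&=\mathsf u_{ab|cd}+\mathsf u_{cd|a}+\mathsf u_{cd|b}+\mathsf u_{ab}.
\end{aligned}$$
By (b), these prove R1, R2, R22 and R7. The last identity also proves R8, R20 and R21 by (a), since $\mathsf u_{cd},\mathsf u_{cd|a},\mathsf u_{cd|b}\in L$. This is [15, Example 4].

*R3–R5.* Put $y=[ad]+[cd]+[bc]$. The common premises give
$$y\equiv[acd]+[bc]\to_d[ac]+[bc]\equiv[abc]\to_c[ab]. \tag{4}$$
Under $(bd|c)$ we also have $y\equiv[ad]+[bcd]\to_c[ad]+[bd]$, so $[ab]\sim_{ab}[ad]+[bd]$. For R3 this becomes $[ab]\sim_{ab}[ad]\to_d0$, and (d) applies.

For R5, use (c) with $v=[ab]+[ad]\equiv[abd]$, $w=[ad]+[bd]$ and $r=[ab]-[bd]$. We have $v\sim_{ab}[ab]\sim_{ab}w$ and $v\sim_{bd}[bd]\sim_{bd}w$. The vector $r$ is silent at every $T$ contained in neither $ab$ nor $bd$.

For R4, (d) applies because (4) gives
$$2[ab]\sim_\emptyset[ab]+y\equiv[abd]+[cd]+[bc]\to_a[bd]+[cd]+[bc]\equiv[cd]+[bc]\sim_\emptyset0.$$

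*R6.* Apply (d), using
$$2[ab]\sim_\emptyset[abc]+[abd]\equiv z\equiv[acd]+[bc]+[bd]\to_a[cd]+[bc]+[bd]\equiv[bc]+[bd]\sim_\emptyset0.$$

*R9.* Apply (d), using $0\sim_\emptyset[N]-[acd]\equiv[bc]+[bd]-[ab]\sim_\emptyset-[ab]$.

*R10–R14.* Put $r=\mathsf u_{ac|bd}$. The common premises give
$$r\equiv[ac]+[bc]+[bd]-[ab]-[bcd]. \tag{5}$$
For R10 we have $r+\mathsf u_{ab}+\mathsf u_{bd|c}+\mathsf u_{cd|a}\equiv0$, so (b) applies. For the other four rules we use (c) with $v=[N]$. The vector $v-r$ is normalized by (3).

For R11–R13, take $w=[ad]+[bcd]$. The vector $w+r$ is normalized, since
$$w+r\equiv z-[ab]\equiv[abc]-[ab]+[ad]+[bd]\to_c[ad]+[bd].$$
By (5), only subsets $T$ of $bcd$, $ac$ and $ab$ need attention. The first two sets are covered by $w\to_a[bcd]$ and $w\to_b[ad]+[cd]\equiv[acd]$. For R11, the term $[ab]$ can be deleted from (5). For R12 we have $w\to_c[ad]+[bd]\equiv[abd]$. For R13 we have $w\equiv y\sim_{ab}[ab]$.

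For R14, (5) becomes $r\equiv[ac]+[bc]-[ab]-[cd]$. Take $w=[abd]+[cd]$, so that $w+r\equiv[N]$. Eliminating $c$, $b$ or $a$ from $w$ gives a vector congruent to $[abd]$, $[acd]$ or $[bcd]$, respectively. This covers all the sets $T$ required.

*R15–R19.* All these rules assume $(cd|ab)$ and $(ab|c)$. Put $h=[abd]-[ab]$, so that $[N]\equiv h+[ac]+[bc]$. Eliminating $b$ from $[N]-[ac]$ gives
$$h+[bc]\sim_{acd}[acd]-[ac]. \tag{6}$$
Symmetrically, $h+[ac]\sim_{bcd}[bcd]-[bc]$. Since $h+[ac]\to_ch$, we get $h\sim_{bd}[bcd]-[bc]$.

The last vector is congruent to $[cd]\sim_{bd}0$ under $(bd|c)$, and to $[bd]$ under $(cd|b)$. Under $(ab)$ we have directly $h\equiv[abd]\sim_{bd}[bd]$. Thus (M4) with $R=abd$ gives
$$h\sim_{bcd}0\ \text{ under }(bd|c),\qquad h\sim_{bcd}[bd]\ \text{ under }(cd|b)\text{ or }(ab). \tag{7}$$
From (6), (7) and (M3) we obtain the following chains.
$$\begin{aligned}
\text{R15:}\quad&-[ac]\sim_\emptyset[ad]-[ac]\equiv[acd]-[ac]-[cd]\sim_\emptyset h+[bc]-[cd]\\
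&\qquad\sim_\emptyset[bd]+[bc]-[cd]\equiv[bcd]-[cd]\to_b0;\\
\text{R16:}\quad&[cd]\equiv[acd]-[ac]\sim_{cd}h+[bc]\sim_{cd}[bc]\to_b0;\\
\text{R17:}\quad&[cd]\sim_{cd}[bcd]\equiv[bd]+[bc]\sim_{cd}h+[bc]\sim_{cd}[acd]-[ac]\equiv[ad]\to_a0;\\
\text{R18, R19:}\quad&[cd]\equiv[acd]-[ac]\sim_{cd}h+[bc]\sim_{cd}[bd]+[bc].
\end{aligned}$$
For R19, the last vector is congruent to $[bc]\to_b0$. For R18, (M4) with $R=bcd$ gives $[cd]\sim_{acd}[bd]+[bc]$, and hence
$$[ad]\sim_{ad}[acd]\equiv[ac]+[cd]\sim_{ad}[ac]+[bc]+[bd]\equiv[abc]+[bd]\to_c[ab]+[bd]\equiv[bd]\to_b0.$$
In all five cases (d) applies.

*R23.* Use (c) with $v=[N]$, $w=[bcd]$ and $r=v-w$. Since
$$r\equiv[acd]-[cd]\equiv[abc]+[abd]-[ab]-[bcd],$$
the vector $r$ is silent at all supersets of $ab$ and of $acd$. Every other $T$ lies in $ac$, $ad$ or $bcd$. For these sets, $v\sim_Tw$ by (M2) and the premises $(ac),(ad)$.

*R24–R26.* Use (c) with $v=[abc]$ and $w=[bc]$. Take $r=[abc]-[ab]-[bc]$ for R24 and R25, and $r=[abc]-[ac]-[bc]$ for R26. Successive elimination shows that $v$, $w$, $v-r$ and $w+r$ are normalized. The vector $r$ is silent at all sets containing $d$. The congruence
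$$[abc]\equiv[acd]+[bcd]-[cd]-[abd]+[ab]$$
shows that it is silent at $abc$. Substituting $[abd]\equiv[ad]+[bd]$ gives silence at $ab$ for R25. Substituting $[acd]\equiv[ac]+[ad]$ gives silence at $ac$ for R26. Every remaining $T$ lies in $bc$ or in a pair assumed marginally independent, so $v\sim_Tw$. $\square$

### 3.3. Relation to earlier methods

Corollary 1(a) is the criterion of [15]. For positive distributions, Corollary 1(b) contains the imset criterion of [2, 13]. Theorem 1 is stronger than the two together, even if they are applied repeatedly.

**Example 1.** Let $M_0=\{(ab|cd),(cd|ab),(ac),(ad)\}$ be the premises of R23. We claim that no further non-trivial statement follows from $M_0$ by (a), or by any implication valid for all discrete distributions.

Let $\xi,\eta$ be independent and uniform on $\mathbb Z_3$. Take $(x_a,x_b,x_c,x_d)$ to be one of
$$(\xi+\eta,\xi-\eta,\xi,\eta),\quad(\xi+\eta,\xi,\xi,\eta),\quad(\xi+\eta,(\xi,\eta),\xi,\eta),\quad(0,\xi,\xi,\xi),\quad(0,\xi,\xi,0).$$
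All five satisfy $M_0$. The first violates every statement of order one, and hence every non-trivial non-elementary statement. The next three violate $(ad|bc)$, $(ab)$ and $(cd)$, respectively. The last violates $(bc)$ and $(bc|ad)$. Exchanging $c$ and $d$ covers the remaining statements.

Suppose next that (a) holds, with coefficients $\lambda_1,\dots,\lambda_4$ in (2), and let $i\in A$, $j\in B$. The combination of the four imsets must be non-zero on exactly one superset of $ij$, namely $ABC$. For $ij=ab$, its four values are $\lambda_2,-\lambda_2,-\lambda_2,\lambda_1+\lambda_2$, which forces $ABC=N$. The pair $cd$ is analogous.

For any other pair, the values on the proper supersets are $-\lambda_1,-\lambda_2,\lambda_1+\lambda_2$. These must all vanish, which forces $ABC=ij\in\{ac,ad\}$. Thus the conclusion already belongs to $M_0$.

## 4. The case of four variables

Let $N=\{a,b,c,d\}$. A set of elementary statements is *closed* if it obeys (G) and R1–R26 under all permutations of $N$.

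**Theorem 2.** *Let $|N|=4$.*

(i) *A set of elementary statements is the structure of a positive distribution on some finite sample space if and only if it is closed.*

(ii) *An implication (1) holds for all positive distributions if and only if its conclusion can be derived from its premises by repeated application of Theorem 1.*

### 4.1. Auxiliary constructions

Fix a closed set $M$. A *witness* for a statement missing from $M$ is a positive distribution that satisfies $M$ and violates that statement. Let $M^*\supseteq M$ be the set of statements with no witness.

If independent random vectors are paired coordinatewise, the resulting structure is the intersection of their structures (see [13]). Hence $M^*$ is the structure of a positive distribution, and it is closed by Section 3. We have to prove that $M^*=M$.

A pair $ij$ is *free* if $M$ contains no statement $(ij|K)$. A triple is *free* if $M$ contains none of its three statements of order one. Rule (G) has the following consequence.

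**(T)** *Let $(ij|k)\in M$. Then the statements of $M$ inside $ijk$ are determined by those of order zero. If moreover $(ij)\notin M$, then $(ij|k)$ is the only statement of $M$ inside $ijk$.*

This applies to $M^*$ too. So we need witnesses only for the missing statements of orders zero and two, and for those of order one in free triples.

Unless stated otherwise, variables take the values $\pm1$, densities are given up to a constant factor, and $\varepsilon>0$ is small. We use three basic constructions.

**(W1)** The density $f_S=1+\varepsilon\prod_{i\in S}x_i$ violates $(ij|K)$ exactly when $ij\subseteq S\subseteq ijK$. Thus $f_{ij}$ witnesses all statements on a free pair $ij$. We use this without further mention.

**(W2)** Put $f_{ij}(t)=1+tx_ix_j$, so that $f_{ij}=f_{ij}(\varepsilon)$. Averaging $f_{ik}(s)f_{jk}(t)$ over $x_k$ gives $f_{ij}(st)$. If $N=ijkl$, the chain $f_{ik}f_{jk}$ violates exactly $(ij)$, $(ij|l)$ and the statements on the pairs $ik$ and $jk$.

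**(W3)** For small numbers $t_{ij}$, the density $1+\sum t_{ij}x_ix_j$ satisfies $(ij)$ exactly when $t_{ij}=0$. It satisfies $(ij|k)$ when $t_{ij}=t_{ik}t_{jk}$, because its $ijk$-marginal is then $f_{ik}(t_{ik})f_{jk}(t_{jk})$. Compare Matúš [6], who treats statements of order at most one for binary variables.

**Lemma 3.** *Let $R$ be a positive distribution of $a,b,c$.*

(i) *$R$ has a positive extension to $N$ with $a\perp\!\!\!\perp bc\,|\,d$, in which $(bd),(bd|c),(cd),(cd|b)$ are equivalent to $(ab),(ab|c),(ac),(ac|b)$, respectively.*

(ii) *$R$ has a positive extension to $N$ in which $a,b,c$ are mutually independent given $d$.*

*Proof.* Choose strictly positive stochastic matrices $K_a,K_b,K_c$ close to the identity. Their inverses, applied to any coordinates of $R$, then give positive distributions.

For (i), draw $(x_d,x_b,x_c)$ from $(K_a^{-1}\otimes I\otimes I)R$, and pass $x_d$ through $K_a$ to obtain $x_a$. Each listed statement says that certain matrices have rank one. Multiplication by $K_a$ preserves their ranks.

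For (ii), draw the triple $x_d$ from $(K_a\otimes K_b\otimes K_c)^{-1}R$. Pass its components independently through $K_a,K_b,K_c$. $\square$

### 4.2. Proof of Theorem 2

Necessity in (i) follows from Section 3. For sufficiency we distinguish four cases, according to the statements of order two in $M$.

**Case 1: there is no statement of order two.**

The density $f_N$ witnesses all statements of order two, and $f_{ijk}$ handles a free triple $ijk$. It remains to witness a missing statement $(ab)$ when $ab$ is not free, say $(ab|c)\in M$.

Suppose first that $M$ contains no image of the set $\{(ab|c),(ac|d)\}$ under the group generated by $a\leftrightarrow b$ and $c\leftrightarrow d$. By (T), the pairs $ac$ and $bc$ are free. If $(ab|d)\notin M$, use $f_{ac}f_{bc}$.

If $(ab|d)\in M$, then $ad$ and $bd$ are free as well. Use (W3), with $t_{ab}=\varepsilon^2$ and with value $\varepsilon$ on these four free pairs. Put $t_{cd}=\varepsilon^2$ if $(cd)\notin M$. Otherwise put $t_{cd}=0$, which is allowed because R6 then excludes $(cd|a)$ and $(cd|b)$.

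We may now assume that $(ab|c),(ac|d)\in M$. By (T), these are the only statements of $M$ inside $abc$ and $acd$. Rule R1 excludes $(ad|b)$. In (W3) put
$$t_{ad}=t_{bc}=\varepsilon,\qquad t_{ac}=\varepsilon t_{cd},\qquad t_{ab}=\varepsilon^2t_{cd},$$
and take the first of the following alternatives that applies.

1. $(bd)\in M$. Then (G) excludes $(ab|d),(bc|d),(cd|b)$, while R3 and R4 exclude $(bd|c),(bd|a)$. Take $(t_{cd},t_{bd})=(\varepsilon,0)$.
2. $(bd|a)\in M$. Then $(ab|d),(bc|d),(cd|b),(bd|c)$ are excluded by (G), R1 with $a\leftrightarrow b$, R2 and R5, respectively. Take $(t_{cd},t_{bd})=(\varepsilon,\varepsilon^4)$.
3. $(cd|b)\in M$. Then (G) excludes $(bc|d),(bd|c)$. Rule R5, with $(a,b,c,d)$ replaced by $(c,a,d,b)$, excludes $(ab|d)$. Take $(t_{cd},t_{bd})=(\varepsilon^2,\varepsilon)$.
4. $(bc|d)\notin M$. Only $(ab|d)$ and $(bd|c)$ remain possible. Take $(t_{cd},t_{bd})=(\varepsilon,\varepsilon^2)$.
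5. $(bc|d)\in M$. Then (G) excludes $(bd|c)$. Instead of (W3), apply Lemma 3(ii) to $f_{ac}f_{bc}$.

The last alternative requires three non-free triples. All other witnesses in Case 1 are binary and tend to the uniform distribution as $\varepsilon\to0$.

**Case 2: the only statement of order two is $(cd|ab)$.**

By (G), none of $(ac|b),(ad|b),(bc|a),(bd|a)$ is in $M$. Consequently $(ab|c)$ excludes $(ac)$ and $(bc)$, while $(ab|d)$ excludes $(ad)$ and $(bd)$. Up to the exchanges $a\leftrightarrow b$ and $c\leftrightarrow d$, there are four subcases.

*Case 2a: $(ab|c),(ab|d)\notin M$.* The densities $f_{abc}$ and $f_{abd}$ handle these two free triples and all missing statements of order two. Every other statement to be witnessed is $(ab)$ or lies inside $acd$ or $bcd$.

The set $M\setminus\{(cd|ab)\}$ is closed, since no rule produces order two from lower orders alone. Case 1 supplies a nearly uniform binary witness for this smaller set. Write its conditional density of $x_c,x_d$ as
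$$\tfrac14\{1+\alpha x_c+\beta x_d+(\alpha\beta+\gamma)x_cx_d\},$$
where $\alpha,\beta,\gamma$ are small functions of $(x_a,x_b)$.

Replace $x_a$ by $(x_a,s)$ and $x_b$ by $(x_b,s')$, where $s,s'$ are new independent uniform signs. Generate $x_c,x_d$ from the positive conditional density
$$\tfrac14\{1+(\alpha+\tfrac12ss')x_c\}\{1+(\beta+2\gamma ss')x_d\}.$$
Now $(cd|ab)$ holds. Averaging over either sign restores the old conditional density. Hence the marginals on $ab$, $acd$ and $bcd$ change only by independent noise, and we obtain a witness for $M$.

*Case 2b: $(ab|c),(ab|d)\in M$.* Rules R7–R9, R12 and their images show that $M=\{(cd|ab),(ab|c),(ab|d)\}$. The density
$$f_{ac}f_{bc}f_{ad}f_{bd}f_{ab}(-\varepsilon^2)$$
witnesses $(ab|cd)$. The other missing statements of order two lie on free pairs. Thus $M^*$ is a closed set in the same subcase, and so $M^*=M$.

*Case 2c: $(ab|c),(ac|d)\in M$.* By (T) and R10–R15, we have $M=\{(cd|ab),(ab|c),(ac|d)\}$. As in Case 2b, it suffices to treat order two. The density $f_{abd}$ witnesses $(ab|cd)$, and only $(ac|bd)$ remains. Consider
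$$f_{ab}(-\varepsilon^2)\,f_{ad}\,f_{bd}\,f_{bc}\,f_{ac}(t).$$
This satisfies $(cd|ab)$ and, by (W2), also $(ab|c)$. Its $acd$-marginal is
$$f_{ad}\,f_{ac}(t)\,\{1-\varepsilon^3x_ax_c-\varepsilon^3x_ax_d+\varepsilon^2x_cx_d\}.$$
For both values of $x_d$, the odds ratio of $x_a,x_c$ equals
$$\left(\frac{1+t}{1-t}\right)^2\frac{1+\varepsilon^2-2\varepsilon^3}{1+\varepsilon^2+2\varepsilon^3}.$$
Choose $t\in(0,1)$ so that this is $1$. Then $(ac|d)$ holds and $(ac|bd)$ fails.

*Case 2d: $(ab|c)\in M$ and $(ab|d),(ac|d),(bc|d)\notin M$.* The pairs $ac$ and $bc$ are free. The density $f_{abd}$ handles the free triple $abd$ and the remaining missing statements of order two. If $(ab)$ is missing, use $f_{ac}f_{bc}$.

If $acd$ is free, use $f_{bc}f_{abd}$. Its marginals on $abc$ and $bcd$ are $f_{bc}$, and its marginal on $acd$ is $1+\varepsilon^2x_ax_cx_d$. A free triple $bcd$ is treated symmetrically.

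Three possibly missing statements remain: $(cd)$, then $(ad)$ when $(ad|c)\in M$, and $(bd)$ when $(bd|c)\in M$. If $(cd)\in M$, none of them is missing, by (G). So assume that $(cd)\notin M$.

By (G), R16 and R17, the set $M$ cannot meet both $\{(ad|c),(cd|b)\}$ and $\{(bd|c),(cd|a)\}$. After exchanging $a$ and $b$ if necessary,
$$M\subseteq\{(cd|ab),(ab|c),(ad|c),(cd|b),(ab),(ad),(bd)\}.$$

Suppose that $(bd)\notin M$. Then $f_{bc}f_{bd}$ witnesses $(cd)$. If $(ad|c)\in M$ and $(ad)\notin M$, then R18 excludes $(ab)$, and $f_{ac}f_{bc}f_{bd}$ witnesses $(ad)$.

Suppose that $(bd)\in M$. Then (G) excludes $(cd|b)$. Let $x_c=(z_1,z_2)$ be a pair of signs. If $(ad|c)\notin M$, use
$$(1+\varepsilon x_az_1)(1+\varepsilon x_bz_2)f_{abd}.$$
Its $abd$-marginal is $f_{abd}$ and its $cd$-marginal is $1+\varepsilon^3z_1z_2x_d$, so it witnesses $(cd)$.

Finally, let $(bd),(ad|c)\in M$. Then R19 excludes $(ab)$. Let $x_b=(y_1,y_2)$ also be a pair of signs. For $\theta\in\{0,1\}$, put $g=x_ay_1y_2-\varepsilon^2(y_2+\theta y_1)$ and take
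$$\{1+\varepsilon x_a(z_1+\theta z_2)\}\,\{1+\varepsilon(y_1z_1+y_2z_2)\}\,\{1+\varepsilon x_dg\}.$$
The statements $(cd|ab)$ and $(ab|c)$ hold by factorization.

Averaging the first two factors over $x_c$ gives $1+\varepsilon^2x_a(y_1+\theta y_2)$. The product of this function with $g$ has mean zero in $x_a$, so $(bd)$ holds. Averaging the last two factors over $x_b$ gives $1-\varepsilon^4x_d(z_2+\theta z_1)$. Hence $(ad|c)$ holds and $(cd)$ fails. The $ad$-marginal is $1-2\theta\varepsilon^5x_ax_d$. We take $\theta=0$ if $(ad)\in M$, and $\theta=1$ otherwise.

**Case 3: the statements of order two are $(ab|cd)$ and $(cd|ab)$.**

By (G), the only possible statements of order one are $(ab|c),(ab|d),(cd|a),(cd|b)$.

Suppose that $M$ contains one of $(ac),(ad),(bc),(bd)$, say $(ac)$. Then (G) excludes $(ab|c)$ and $(cd|a)$. Rules R22–R25 and their images under the simultaneous exchange $a\leftrightarrow c$, $b\leftrightarrow d$ exclude all other statements. So $M$ has three elements, and again it suffices to treat order two. The density $f_{ad}f_{bd}f_{bc}f_{ac}(-\varepsilon^3)$ has a constant $ac$-marginal and witnesses $(ac|bd)$.

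Otherwise the pairs $ac,ad,bc,bd$ are free. By symmetry, it suffices to treat statements on $ab$. If $(ab)\notin M$, then R20 shows that $(ab|c)$ or $(ab|d)$ is missing. A missing $(ab|d)$ is witnessed, together with $(ab)$, by $f_{ac}f_{bc}$. For a missing $(ab|c)$, use $f_{ad}f_{bd}$.

If $(ab)\in M$ and one of $(ab|c),(ab|d)$ is missing, then both are missing by R21. Rule R26 then excludes $(cd|a)$ and $(cd|b)$. The density $f_{ac}(-\varepsilon)f_{bc}f_{ad}f_{bd}$ has constant marginals on $ab$ and $cd$, and it witnesses both $(ab|c)$ and $(ab|d)$.

**Case 4: two statements of order two lie on intersecting pairs.**

Let these be $(ab|cd)$ and $(ac|bd)$. By (G), we have $(ab|d),(ac|d)\in M$, and membership in $M$ satisfies
$$\begin{gathered}
(bc|ad)\Leftrightarrow(bc|d),\qquad(ad)\Leftrightarrow(ad|b)\Leftrightarrow(ad|c)\Leftrightarrow(ad|bc),\\
(bd|aK)\Leftrightarrow(bd|K)\Rightarrow(ab|K)\quad\text{for }K\subseteq\{c\},\\
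(cd|aK)\Leftrightarrow(cd|K)\Rightarrow(ac|K)\quad\text{for }K\subseteq\{b\}.
\end{gathered}\tag{8}$$
The same relations hold for the structure of any positive distribution with $a\perp\!\!\!\perp bc\,|\,d$. So we need only consider $(ad)$ and the restrictions $M_{abc}$ and $M_{bcd}$ to these triples. Each restriction is closed, because the premises of each of R1–R26 involve all four variables. By Case 1, each is the structure of a positive distribution on its triple.

Let $P_1$ have structure $M_{bcd}$ on $bcd$, with $a$ independent of $bcd$. If $(ad)\in M$, then (G) puts all statements on $ab,ac,ad$ in $M$, and makes $(bc|a)$ equivalent to $(bc)$. We then call $a$ *isolated*, and $P_1$ has structure $M$. We may therefore assume that no variable is isolated. In particular, $ad$ is free.

The distribution $P_1$ witnesses all missing statements inside $bcd$, unless $(bc|a)\in M$ and $(bc)\notin M$. In that exceptional case, (T) and (8) make $bd$ and $cd$ free. A missing $(bc|d)$ is then witnessed by $f_{bcd}$, and $(bc)$ is covered in the next paragraph.

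For the missing statements inside $abc$, let $R$ have structure $M_{abc}$. If $(bc|d)\notin M$, the extension of Lemma 3(i) satisfies $M$ by (8). If $(bc|d)\in M$, a statement on $bd$ or $cd$ would make $b$ or $c$ isolated, by (G) and (8). So both pairs are free, and the extension of Lemma 3(ii) satisfies $M$. This proves (i).

**Proof of (ii).** Sufficiency is Theorem 1. For the converse, the identity
$$\mathsf u_{\langle A,BB'|C\rangle}=\mathsf u_{\langle A,B|C\rangle}+\mathsf u_{\langle A,B'|BC\rangle}$$
and symmetry express the imset of any statement as a sum of imsets of elementary statements. By Corollary 1(b), the statement and this set of elementary statements can be derived from each other.

Let $M$ consist of all elementary statements derivable from the premises of (1). It is closed by Section 3.2, so by (i) it is the structure of a positive $P$. This $P$ satisfies the premises. If (1) is valid, then $P$ satisfies the conclusion. The elementary constituents of the conclusion then lie in $M$, so the conclusion is derivable. $\square$

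## 5. The number of structures

**Corollary 2.** *Exactly 5145 sets of elementary statements on four labelled variables are structures of positive distributions on finite sample spaces.*

*Proof.* Inside a triple, (G) allows 18 sets:

- the 8 sets of statements of order zero;
- the 6 sets of the form $\{(ij|k)\}$ or $\{(ij|k),(ij)\}$;
- the 3 sets expressing $i\perp\!\!\!\perp jk$;
- the full set.

A given statement of order zero belongs to 8 of them. The constructions of Section 4.2 realize every compatible choice of these restrictions that obeys the conditions derived there. We count these choices case by case.

*Case 1.* Fix the set $Z$ of marginally independent pairs. A triple containing no pair of $Z$ has 4 possible restrictions, and any other triple has 2. By (T), a violation of R1 or R2 requires $Z=\emptyset$, and a violation of R3–R6 requires $|Z|\le1$.

For $Z=\emptyset$, rules R1, R2 and R5 remove disjoint classes of 32, 6 and 24 among the 256 choices. For $|Z|=1$, rules R3–R5 remove 12 of the 64 choices, and R6 removes 3 more. Of the other 57 sets $Z$, 16 admit 32 choices and 41 admit 16. The total is
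$$194+6\cdot49+16\cdot32+41\cdot16=1656.$$

*Case 2.* Fix $(cd|ab)$. Subcase 2a gives $2(8^2+10^2)=328$ sets. Subcases 2b and 2c give 1 and 4 sets, including images.

In subcase 2d, each of $acd,bcd$ has 4 possible restrictions if $(cd)\in M$. With the choice of $(ab)$, this gives 32 sets. If $(cd)\notin M$, each triple has 5 possible restrictions. Rules R16 and R17 leave 20 of the 25 combinations. When $(ab)\in M$, rules R18 and R19 reduce these to 12. Allowing for $c\leftrightarrow d$ and for the six pairs, we get
$$6\,\{328+1+4+2(32+20+12)\}=2766.$$

*Case 3.* There are 4 sets containing one of $(ac),(ad),(bc),(bd)$. Otherwise, R20 and R21 leave 5 possibilities on each of $ab$ and $cd$, and R26 removes 6 combinations. The total is $3(4+19)=69$.

*Case 4.* There are $4\cdot14+6+1=63$ structures with an isolated variable. For the others, fix one of the 12 ordered pairs $(a,d)$ and apply (8).

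- If $bcd$ is free, each $M_{abc}$ admits $2^n$ sets $M_{bcd}$, where $n=|M_{abc}\cap\{(ab),(ac)\}|$. This gives $6+8\cdot2+4\cdot4=38$ sets.
- If $(bc|d)\in M$, there are 18 sets.
- Otherwise, there are 10 sets containing exactly one of $(bd|c),(cd|b)$, and one set containing both.

Structures of these four kinds arise from 1, 3, 2 and 4 ordered pairs, respectively. The total is
$$63+12\left(38+\tfrac{18}3+\tfrac{10}2+\tfrac14\right)=654.$$

Finally, $1656+2766+69+654=5145$. $\square$

**Remark 1.** The enumeration can be checked against [10]. Without the starred rules, it admits $6\cdot37$ further sets in Case 2 and $3\cdot60$ further sets in Case 3. The total becomes 5547, which is exactly Šimeček's upper bound. These 402 sets form 25 permutation types, so his 356 candidate types are reduced to 331.

## Conclusions

For strictly positive distributions on finite sample spaces, Theorem 1 extends the factorization criterion of [15] and the imset criterion to a common, stronger condition. It applies to any number of variables. For four variables its repeated application is complete, and validity can be decided by closing the premises under (G) and R1–R26. We make no completeness claim for five or more variables.

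Positivity enters through the identity $\rho^u=1$, which must hold at every configuration charged by the auxiliary distributions. Example 1 shows that Theorem 1 fails without it. Theorem 2 of [15] handles zeros for the empty family by an additional condition. It would be useful to have such a condition for general balanced families, and to combine the search for these families with linear programming procedures such as those of [2, 8].

## References

[1] M. W. Birch. Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society B*, 25:220–233, 1963.

[2] R. Bouckaert, R. Hemmecke, S. Lindner, and M. Studený. Efficient algorithms for conditional independence inference. *Journal of Machine Learning Research*, 11:3453–3479, 2010.

[3] T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59:7149–7167, 2013.

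[4] S. L. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

[5] F. Matúš. Conditional independences among four random variables III: final conclusion. *Combinatorics, Probability and Computing*, 8:269–276, 1999.

[6] F. Matúš. On patterns of conditional independences and covariance signs among binary variables. *Acta Mathematica Hungarica*, 154:511–524, 2018.

[7] F. Matúš and M. Studený. Conditional independences among four random variables I. *Combinatorics, Probability and Computing*, 4:269–278, 1995.

[8] M. Niepert. Logical inference algorithms and matrix representations for probabilistic conditional independence. arXiv:1205.2621.

[9] J. Pearl and A. Paz. Graphoids, graph-based logic for reasoning about relevance relations. In *Advances in Artificial Intelligence II*, pages 357–363. North-Holland, 1987.

[10] P. Šimeček. A short note on discrete representability of independence models. In *Proceedings of PGM 2006*, pages 287–292, 2006.

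[11] P. Šimeček. Conditional-independence structures of four binary variables. arXiv:2612.43101.

[12] W. Spohn. On the properties of conditional independence. In *Patrick Suppes, Scientific Philosopher, Volume 1*, pages 173–196. Kluwer, 1994.

[13] M. Studený. *Probabilistic Conditional Independence Structures.* Springer, 2005.

[14] M. Studený. Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities. *IEEE Transactions on Information Theory*, 67:7030–7049, 2021.

[15] K. Tanaka, M. Studený, A. Takemura, and T. Sei. A linear-algebraic tool for conditional independence inference. *Journal of Algebraic Statistics*, 6:150–167, 2015.

[16] Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43:1982–1986, 1997.
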